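# Spurious Indices and a Sharp Detection Boundary for Robust M-Estimation in Single-Index Cointegrating Models with Integrable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory for single-index cointegrating regressions with integrable links presumes that the index has an effect. This paper asks what robust M-estimation finds when the effect is zero or small. The loss is convex and Lipschitz, the links are smooth and rapidly decreasing, and there is a fixed number $d\ge2$ of unit root regressors. Errors and regressor innovations form i.i.d. pairs, with arbitrary dependence within a pair, and the innovations have all moments.

When there is no effect, the robust likelihood ratio statistic grows like $(d-1)\log n$. After centring it has a Gumbel limit, shifted by a random volume built from the local times of Brownian motion on hyperplanes. The volume can be estimated, which gives a pivotal test. For effects of order $n^{-1/4}\sqrt{\log n}$, the global M-estimator finds the true direction precisely when one local time exceeds an explicit threshold. For exogenous errors and the likelihood loss, the resulting recovery probability is optimal on average over directions. The power is optimal in the same sense among conditionally valid tests.

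## 1 Introduction

Persistent variables such as valuation ratios are often used to predict series that look stationary, such as stock returns. An integrable transformation of the predictors balances the two sides of such a regression. Dong, Gao, Peng and Tu (2023), henceforth DGPT, study robust estimation when several integrable links share one index of unit root regressors, and they apply the model to returns. We consider their specification with a linear stationary part:
$$y_t=z_t^\top\beta_0+\gamma_0^\top G(x_t^\top\theta_0)+e_t,\qquad 1\le t\le n. \tag{1.1}$$
Here $G=(g_1,\dots,g_p)^\top$ is known, $x_t\in\mathbb R^d$ is integrated, $d\ge 2$, and $\theta_0$ lies in the hemisphere $\Theta=\{\theta:\|\theta\|=1,\ \theta_1\ge0\}$.

The theory of DGPT concerns a fixed $\gamma_0\ne0$. It does not say whether a fitted index has any predictive content, because $\theta_0$ is unidentified when $\gamma_0=0$. For a loss $\rho$, let $\mathcal L_n(\beta,\gamma,\theta)=\sum_t\rho(y_t-z_t^\top\beta-\gamma^\top G(x_t^\top\theta))$ and
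$$T_n(\theta)=\frac{2a_2}{a_1}\Big[\inf_\beta\mathcal L_n(\beta,0,\theta)-\inf_{\beta,\gamma}\mathcal L_n(\beta,\gamma,\theta)\Big],\qquad T_n=\sup_{\theta\in\Theta}T_n(\theta), \tag{1.2}$$
with constants $a_1,a_2$ defined in Section 3. The global M-estimator $\widehat\theta$ is any measurable choice with $T_n(\widehat\theta)\ge T_n-1/n$. We ask how much fit the search over $\theta$ produces from noise alone, and how large a true effect must be to beat it.

An integrable link uses only the observations within a bounded distance of the hyperplane $\theta^\perp$. Since $x_t$ has size $\sqrt n$, turning $\theta$ by much more than $n^{-1/2}$ selects an almost entirely new subsample. The search therefore runs over about $n^{(d-1)/2}$ nearly unrelated regressions. Under Assumptions 2.1 and 3.1–3.3 we prove the following.

(i) If $\gamma_0=0$, then $T_n-(d-1)\log n-(d+p-3)\log\log n$ has a randomly shifted Gumbel limit, and $\widehat\theta$ has an explicit diffuse limit. Every fixed critical value therefore reports a spurious index with probability tending to one.

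(ii) The shift can be estimated from the regressors. The resulting test is pivotal even when $e_t$ is correlated with the next increment of $x_t$, as is typical in return prediction.

(iii) For effects of order $n^{-1/4}\sqrt{\log n}$, estimation undergoes a sharp transition. If the local time in the true direction exceeds a threshold, $\widehat\theta$ lies within $n^{-1/2+\kappa}$ of $\theta_0$ for every $\kappa>0$. Otherwise it behaves as if there were no effect.

(iv) With exogenous errors and the likelihood loss, no estimator has a larger limiting average probability of finding $\theta_0$, and no conditionally valid test has larger limiting average power.

The closest earlier work is Shi and Phillips (2012), who study weak identification for nonlinear functions of a scalar integrated regressor. Their sample covariances converge weakly, uniformly in the unidentified parameter, and the critical size of the coefficient in the integrable case is $n^{-1/4}$. Both features fail when the unidentified parameter is a direction. Chang and Park (2003) and Dong, Gao and Tjøstheim (2016) treat identified index models. In the stationary theory of Davies (1977) and Hansen (1996), the supremum is bounded in probability. In normal mixtures it diverges, but only like $\log\log n$ (Hartigan, 1985; Liu and Shao, 2004).

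Several of our tools are classical. The role of volume goes back to Hotelling (1939), and our treatment of Gaussian extremes follows Leadbetter, Lindgren and Rootzén (1983) and Piterbarg (1996). The lower bound uses the truncated second moment method of scan problems; see Ingster and Suslina (2003).

The main obstacle is endogeneity, which prevents conditioning on the regressors. The scores form a growing family of martingales whose quadratic variations stay random in the limit. Wang and Chan (2014) give uniform rates for related martingales, and Belloni and Oliveira (2018) approximate high-dimensional martingales by Gaussian vectors with nonrandom covariance. Neither gives the law needed here. We condition on a coarse skeleton of the regressor path. The skeleton nearly determines all the quadratic variations, while an exchangeability argument shows that it barely moves the scores.

Section 2 constructs the limiting objects, Section 3 lists the assumptions, Section 4 states the results and Section 5 concludes. Appendix A states the lemmas and Appendix B proves the theorems. Appendix C records the published results we use, and Appendix D proves the lemmas. No result of DGPT is used in the proofs.

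Throughout, $k=d-1$ and $m=d+p-2$. Integrals over spheres use surface measure, which is counting measure on $\mathbb S^0=\{\pm1\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2(\mathbb R)$ norm, $\dot g$ for a derivative and $\Phi$ for the standard normal distribution function. The positive constants $c,C$ may change between appearances.

## 2 Local times on hyperplanes

Let $B$ be a Brownian motion on $[0,1]$ with nonsingular covariance $AA^\top$, and put $\sigma_\theta=\|A^\top\theta\|$. For $\theta\in\mathbb S^{d-1}$, let $L_\theta(r,y)$ be the density at $y$ of the time spent by $\theta^\top B$ during $[0,r]$. Write $L_\theta=L_\theta(1,0)$, which is distributed as $|N(0,1)|/\sigma_\theta$. The places where the path meets $\theta^\perp$ are described by the probability measure
$$\nu_\theta(E)=L_\theta^{-1}\int_0^1 1\{B(r)\in E\}\,L_\theta(dr,0).$$

**Theorem 2.1.** *There is a version of the local times for which the following hold almost surely.*

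1. *$L_\theta(r,y)$ is locally Hölder continuous in $(\theta,r,y)$.*
2. *$\min_\theta L_\theta>0$.*
3. *For all $\theta$ simultaneously, $\nu_\theta$ is carried by $\theta^\perp$ and gives no mass to any proper affine subspace of $\theta^\perp$. The map $\theta\mapsto\nu_\theta$ is weakly continuous.*

**Remark 2.1.** Continuity results such as part 1 are due to Bass (1984); see also Bass and Khoshnevisan (1992). Parts 2 and 3 rule out exceptional directions. This matters because the data choose the direction.

**Assumption 2.1.** *The functions $g_1,\dots,g_p$ belong to the Schwartz class and are orthonormal in $L^2(\mathbb R)$.*

Orthonormality is only a normalization of linearly independent links, since (1.2) depends on their span alone.

Put $g_\omega=\omega^\top G$ and $H=\int G\dot G^\top du$, and let $\mu_\theta=\int x\,\nu_\theta(dx)$ and $M_\theta=\int xx^\top\nu_\theta(dx)$. With the determinant taken on $\theta^\perp$, define
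$$v(\theta)=\int_{\mathbb S^{p-1}}\det\big(\|\dot g_\omega\|_2^2M_\theta-\|H\omega\|^2\mu_\theta\mu_\theta^\top\big)^{1/2}d\omega,\qquad V(D)=\int_Dv(\theta)\,d\theta,\qquad V=V(\Theta). \tag{2.1}$$
Bessel's inequality gives $\|H\omega\|\le\|\dot g_\omega\|_2$. By Theorem 2.1, $M_\theta-\mu_\theta\mu_\theta^\top$ is positive definite on $\theta^\perp$. Hence $v$ is positive and continuous.

**Remark 2.2.** For one link, $v(\theta)=2\|\dot g_1\|_2^{k}(\det M_\theta)^{1/2}$. The application in DGPT has $d=2$ and links spanned by $e^{-u^2}$ and $ue^{-u^2}$. There $M_\theta$ and $\mu_\theta$ are scalars, and
$$v(\theta)=\int_0^{2\pi}\{(1+2\sin^2s)M_\theta-\mu_\theta^2\}^{1/2}ds.$$

## 3 Assumptions in model (1.1)

**Assumption 3.1.**

(i) *The pairs $(e_t,\eta_t)\in\mathbb R\times\mathbb R^d$, $t\in\mathbb Z$, are i.i.d. The vector $\eta_0$ has mean zero, covariance $I_d$ and all moments. Its characteristic function satisfies $\limsup_{\|u\|\to\infty}|\varphi(u)|<1$.*

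(ii) *$x_0=0$ and $x_t=x_{t-1}+\sum_{j\ge0}A_j\eta_{t-1-j}$, where $\sum_jj\|A_j\|<\infty$ and $A=\sum_jA_j$ is nonsingular.*

The dependence between $e_t$ and $\eta_t$ is unrestricted, and $e_t$ needs no moments. Compared with DGPT, we require more moments of $\eta_t$ and serially independent errors. Let $X_n\in C([0,1],\mathbb R^d)$ interpolate the points $(t/n,x_t/\sqrt n)$ linearly, so that $X_n\to_DB$.

**Assumption 3.2.** *The loss $\rho$ is convex and Lipschitz, with right derivative $\psi$. Moreover $a_1=\mathbb E\psi^2(e_0)>0$, and $\mathbb E\psi(e_0+u)=a_2u+O(u^2)$ as $u\to0$ for some $a_2>0$.*

Absolute, quantile and Huber losses qualify when $\mathbb E\psi(e_0)=0$ and $e_0$ has a positive Lipschitz density.

**Assumption 3.3.** *There is a filtration $(\mathcal F_t)$ such that $(e_t,\eta_t)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and $z_t=z_{nt}$ is $\mathcal F_{t-1}$-measurable. The dimension of $z_t$ is fixed, $\sup_{n,t}\mathbb E\|z_t\|^q<\infty$ for all $q$, and $(n^{-1}\sum_tz_tz_t^\top)^{-1}=O_P(1)$.*

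Thus $z_t$ may contain an intercept, trends in $t/n$ and stationary predictors. It may also contain $x_t/\sqrt n$, in which case the null model is a linear predictive regression.

## 4 Asymptotic theory

### 4.1 No effect

Define
$$c_n=(d-1)\log n+(d+p-3)\log\{(d-1)\log n\}-(d+p-1)\log(2\pi).$$
Given $B$, let $\theta_\infty$ have density $v/V$ on $\Theta$. Let $\Xi$ be independent of $(B,\theta_\infty)$, with $\mathbb P(\Xi\le y)=\exp(-e^{-y/2})$.

**Theorem 4.1.** *Under Assumptions 2.1 and 3.1–3.3, if $\gamma_0=0$, then*
$$(T_n-c_n,\ \widehat\theta,\ X_n)\to_D(2\log V+\Xi,\ \theta_\infty,\ B).$$

The limit does not involve the loss, the error law or the dependence between $e_t$ and $\eta_t$.

To use it we need estimates of $V$, $a_1$ and $a_2$. For $\tau=(\theta,\omega)$ put
$$F(\tau)=\big(g_\omega(x_t^\top\theta)\big)_{t\le n},\qquad U(\tau)=\frac{F(\tau)}{\|F(\tau)\|},\qquad \widehat V=n^{-k/2}\int_{\Theta\times\mathbb S^{p-1}}\det(\partial U^\top\partial U)^{1/2}d\tau,$$
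where $\partial U$ is the $n\times m$ Jacobian in an orthonormal tangent frame. Let $\widehat e_t$ be the residuals of the M-regression of $y_t$ on $z_t$ alone, and set
$$\widehat a_1=\frac1n\sum_t\psi^2(\widehat e_t),\qquad \widehat a_2=\frac1{2n^{7/8}}\sum_t\big[\psi(\widehat e_t+n^{-1/8})-\psi(\widehat e_t-n^{-1/8})\big].$$
Let $\widehat T_n$ be $T_n$ computed with these two estimates. For $\alpha\in(0,1)$ define the test
$$\widehat\phi_n=1\big\{\widehat T_n>c_n+2\log\widehat V-2\log(-\log(1-\alpha))\big\}.$$

**Corollary 4.1.** *Under the conditions of Theorem 4.1, $(\widehat T_n-c_n-2\log\widehat V,\ X_n)\to_D(\Xi,B)$. In particular, $\mathbb E\widehat\phi_n\to\alpha$.*

Gumbel approximations can converge slowly. One may instead simulate the $1-\alpha$ quantile of $\sup_\tau(U(\tau)^\top\xi^*)^2$ with $\xi^*\sim N(0,I_n)$. By Lemma A.6, the two critical values differ by $o_P(1)$.

### 4.2 Weak effects

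Now let $\gamma_0=\gamma_n$, where
$$n^{1/4}(\log n)^{-1/2}\gamma_n\to\gamma_*\in\mathbb R^p. \tag{4.1}$$
For $\lambda\ge0$ define
$$\Psi(\lambda,\theta)=\mathbb P(\lambda L_\theta>d-1)=2\Big[1-\Phi\Big(\frac{(d-1)\sigma_\theta}{\lambda}\Big)\Big],\qquad\Psi(0,\theta)=0.$$

**Theorem 4.2.** *Let Assumptions 2.1 and 3.1–3.3 and (4.1) hold, with $\theta_0$ in the open hemisphere. Put $\lambda=a_2^2\|\gamma_*\|^2/a_1$ and $E=\{\lambda L_{\theta_0}>d-1\}$. Then:*

1. *$(T_n/\log n,\ \widehat\theta,\ X_n)\to_D\big(\max\{d-1,\lambda L_{\theta_0}\},\ \theta_01_E+\theta_\infty1_{E^c},\ B\big)$.*
2. *$\mathbb P(\|\widehat\theta-\theta_0\|\le n^{-1/2+\kappa})\to\Psi(\lambda,\theta_0)$ for every $\kappa\in(0,1/2)$.*
3. *$\mathbb E\widehat\phi_n\to\alpha+(1-\alpha)\Psi(\lambda,\theta_0)$.*

The transition is sharp given the regressor path. The unconditional power curve is smooth only because the local time is random.

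To show that the threshold is a property of the model, we restrict attention to exogenous errors.

**Assumption 4.1.** *The errors are independent of $\{\eta_t,z_t\}$, whose law does not depend on $(\gamma_0,\theta_0)$. They have a positive density $f$. With $f_s=f(\cdot-s)$, as $s\to0$,*
$$\int f_s\log(f_s/f)=\tfrac12\mathcal Is^2+o(s^2),\qquad\int(f_s-f)^2/f=O(s^2).$$

Write $\mathbb P_0$ for the null law and $\mathbb P_\theta$ for the law under (4.1) with $\theta_0=\theta$. Call tests $\phi_n$ *conditionally valid at level $\alpha$* if
$$\limsup_n\mathbb E_0[\phi_nh(X_n)]\le\alpha\,\mathbb Eh(B)\quad\text{for all bounded continuous }h\ge0.$$
This class contains every test of level $\alpha$ given the regressors. It contains $\widehat\phi_n$ by Corollary 4.1.

**Theorem 4.3.** *Let Assumptions 2.1, 3.1 and 4.1 and (4.1) hold. Let $\varpi$ be a probability measure with bounded density and compact support in the open hemisphere. Put $\bar\Psi=\int\Psi(\mathcal I\|\gamma_*\|^2,\theta)\,\varpi(d\theta)$.*

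1. *Any tests satisfy $\int\mathbb E_\theta\phi_n\,d\varpi\le\mathbb E_0\phi_n+\bar\Psi+o(1)$.*
2. *Tests that are conditionally valid at level $\alpha$ satisfy $\limsup_n\int\mathbb E_\theta\phi_n\,d\varpi\le\alpha+(1-\alpha)\bar\Psi$.*
3. *Any estimators $\widetilde\theta$ and any $\delta_n\to0$ satisfy $\limsup_n\int\mathbb P_\theta(\|\widetilde\theta-\theta\|\le\delta_n)\,d\varpi\le\bar\Psi$.*

*If also Assumptions 3.2 and 3.3 hold with $\rho=-\log f$, then $\widehat\phi_n$ attains the bound in part 2, and $\widehat\theta$ attains the bound in part 3 with $\delta_n=n^{-1/2+\kappa}$, $\kappa\in(0,1/2)$.*

The last assertion covers, for example, least absolute deviations with Laplace errors. Taking $\gamma_*=0$ in part 1 shows that effects of order $n^{-1/4}$, the usual local scale for a known direction, cannot be detected when the direction is unknown.

## 5 Conclusion

In model (1.1), searching for an index direction adds about $(d-1)\log n$ to the robust likelihood ratio even when the index is irrelevant. We have found the limit law of this spurious fit, a pivotal correction for it, and the signal strength at which a true index overtakes it. Optimality is proved only for exogenous errors. Serially dependent errors, a nonlinear stationary part and finite-sample accuracy are not studied here.

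## Appendix A. Lemmas

Write $Y_n\prec r_n$ if $\|Y_n\|_{L^q}=O(n^\epsilon r_n)$ for all $q\ge1$ and $\epsilon>0$, uniformly in any nonrandom index. This relation is preserved by products, conditional expectations and maxima over polynomially many indices. By a net argument it also passes to suprema over bounded parameter sets, provided the Lipschitz constant is $\prec n^C$ and $r_n\ge n^{-C}$.

Let $\widetilde A_j=\sum_{i>j}A_i$, so that $\|\widetilde A_j\|\le C/(1+j)$. The Beveridge–Nelson decomposition (Phillips and Solo, 1992) is
$$x_t=A\sum_{i=0}^{t-1}\eta_i+\widetilde\eta_0-\widetilde\eta_t,\qquad\widetilde\eta_t=\sum_{j\ge0}\widetilde A_j\eta_{t-1-j}, \tag{A.1}$$
and $\max_{t\le n}\|\widetilde\eta_t\|\prec1$. By (C3), each sample can be coupled with a Brownian motion so that
$$\sup_r\|X_n(r)-B(r)\|=O_P(n^{-1/4}). \tag{A.2}$$
Our claims concern only the law of each sample. We may therefore use the same $B$ for all $n$, drawing each sample from its conditional law given $B$. The filtration $(\mathcal F_t)$ is not enlarged by $B$. Under Assumption 4.1 the errors are kept independent of $B$ and the regressors jointly.

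Put $w(u)=(1+u^2)^{-1}$. Lemmas A.2 and A.3 use Assumption 3.1. Lemmas A.4–A.6 use Assumptions 2.1 and 3.1–3.3.

**Lemma A.1.** *Let $Y_t$ be adapted, with $|Y_t|\le K$ and $\mathbb E(|\sum_{t=s+1}^nY_t|\mid\mathcal F_s)\le K$ for $0\le s<n$, where $K$ is nonrandom. Then $\max_{s\le n}|\sum_{t\le s}Y_t|\prec K$.*

**Lemma A.2.**

1. *For nonrandom nonempty $I\subset\{1,\dots,n\}$, let $K(I)=\max_{s\ge0}\sum_{t\in I,\,t>s}(t-s)^{-1/2}$, which is at most $2|I|^{1/2}$. Then $\sup_\theta\sum_{t\in I}w(x_t^\top\theta)\prec K(I)$.*
2. *$\sup_{R,y}\#\{t\le n:\|Rx_t-y\|\le1\}\prec1$, where $y\in\mathbb R^2$ and $R$ ranges over $2\times d$ matrices with orthonormal rows.*
3. *$\sup_{\theta,\theta'}\ \sin\angle(\theta,\theta')\sum_tw(x_t^\top\theta)w(x_t^\top\theta')\prec1$.*

**Lemma A.3.** *Every subsequence has a further subsequence, called regular, along which the following hold almost surely. The supremum in Lemma A.2(3) is $O(n^\epsilon)$ for each $\epsilon>0$. Moreover,*
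$$\frac1{\sqrt n}\sum_tK_n\Big(x_t^\top\theta_n,\frac{x_t}{\sqrt n}\Big)\to L_\theta\iint K(u,x)\,du\,\nu_\theta(dx) \tag{A.3}$$
*whenever $\theta_n\to\theta$ in $\mathbb S^{d-1}$, $K$ is continuous, $K_n\to K$ locally uniformly, and $|K_n(u,x)|\le Cw(u)^2$ for $x$ in bounded sets.*

Since $\theta_n$ and $K_n$ are arbitrary, (A.3) gives uniform convergence over compact families. Let $G_\theta$ be the $n\times p$ matrix with rows $G(x_t^\top\theta)^\top$. Under Assumption 2.1 we obtain
$$\sup_\theta\|n^{-1/2}G_\theta^\top G_\theta-L_\theta I_p\|\to_P0. \tag{A.4}$$

Let $P_\theta$ be the projection on the columns of $G_\theta$. Put $S=G_{\theta_0}\gamma_0$ and $\xi_t=\psi(e_t)/\sqrt{a_1}$.

**Lemma A.4.** *Under (4.1),*
$$\sup_\theta\Big|T_n(\theta)-\big\|P_\theta(\xi+a_2a_1^{-1/2}S)\big\|^2\Big|=O_P(n^{-1/10}),\qquad\max_t|\widehat e_t-e_t|=o_P(n^{-1/5}).$$

Let $Z(\tau)=U(\tau)^\top\xi$. For $D\subset\Theta$, put
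$$Z[D]=\sup_{\tau\in D\times\mathbb S^{p-1}}Z(\tau)=\sup_{\theta\in D}\|P_\theta\xi\|.$$
Define $Z^*$ in the same way from a vector $\xi^*\sim N(0,I_n)$ independent of everything else. Let $\mathbb P^*$ denote probability over $\xi^*$ alone.

**Lemma A.5.** *For nonrandom sets $D_{1n},D_{2n}\subset\Theta$, nonrandom levels $u_{1n},u_{2n}$ and bounded measurable $h$,*
$$\mathbb E\big[h(B)1\{Z[D_{in}]\le u_{in},\,i=1,2\}\big]-\mathbb E\big[h(B)\,\mathbb P^*(Z^*[D_{in}]\le u_{in},\,i=1,2)\big]\to0.$$

**Lemma A.6.** *The following hold almost surely along a regular subsequence.*

1. *$\widehat V\to V$.*
2. *For disjoint Jordan measurable $D_1,D_2\subset\Theta$,*
$$\mathbb P^*(Z^*[D_i]^2\le c_n+y_i,\ i=1,2)\to\exp\Big\{-\sum_iV(D_i)e^{-y_i/2}\Big\}.$$
3. *For $\kappa\in(0,1/2)$ and $N_\kappa=\{\theta\in\Theta:\|\theta-\theta_0\|\le n^{\kappa-1/2}\}$, we have $\mathbb P^*(Z^*[N_\kappa]^2>3k\kappa\log n)\to0$.*

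## Appendix B. Proofs of the main results

**Proof of Theorem 2.1.** (1) Tanaka's formula gives
$$\sigma_\theta^2L_\theta(r,y)=|\theta^\top B(r)-y|-|y|-\int_0^r\operatorname{sgn}(\theta^\top B-y)\,\theta^\top dB.$$
If $(\theta,y)$ and $(\theta',y')$ are within $\delta\le1$ of each other, the two signs differ for a time of at most $2\delta(1+\sup\|B\|)\sup_uL_\theta(1,u)$. By (C1), this time has $L^q$ norm $O(\delta)$. The Burkholder–Davis–Gundy inequality now bounds the $L^q$ norm of an increment of $L$ by $C_q(\delta+|r-r'|)^{1/2}$. Kolmogorov's criterion gives the claim. The occupation formula extends to all $\theta$ by continuity.

(2) Fix $\theta$. Since $L_\theta>0$ almost surely, continuity gives a nonrandom neighbourhood $O$ of $\theta$ with $\mathbb P(\inf_{\theta'\in O}L_{\theta'}>0)>0$. The events $\{\inf_{\theta'\in O}L_{\theta'}(r,0)>0\}$ decrease as $r\downarrow0$, and by scaling they all have the same probability. By Blumenthal's zero–one law their intersection has probability one. Finitely many such neighbourhoods cover the sphere.

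(3) The support property and weak continuity follow from parts 1 and 2 and the occupation formula. A proper affine subspace of $\theta^\perp$ lies in a set $\{x:Rx=y\}$ with $R$ as in Lemma A.2(2). Apply that lemma, whose proof does not use this theorem, to the Gaussian walk $\sqrt nB(t/n)$.

By the Borel–Cantelli lemma, for all large $n$ and all $(R,y)$, at most $Cn^{3\epsilon}$ indices $t$ satisfy $\|RB(t/n)-y\|\le n^{\epsilon-1/2}$. By the modulus of continuity of $B$, the set $\{r:RB(r)=y\}$ is then covered by $Cn^{3\epsilon}$ intervals of length $1/n$. By part 1, each interval has $L_\theta(dr,0)$-mass at most $Cn^{-c}$. Take $3\epsilon<c$ and let $n\to\infty$. ∎

**Proof of Theorem 4.1.** Lemmas A.5 and A.6 and bounded convergence give
$$\mathbb E\big[h(B)1\{Z[D_i]^2-c_n\le y_i,\,i=1,2\}\big]\to\mathbb E\Big[h(B)\exp\Big\{-\sum_iV(D_i)e^{-y_i/2}\Big\}\Big]. \tag{B.1}$$
By Lemma A.4, $\sup_{D_i}T_n(\theta)=Z[D_i]^2+o_P(1)$.

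Take $D_1=D$ and $D_2=\Theta\setminus D$, both of positive area, and let $(Y_1,Y_2)$ be the limit in (B.1). Given $B$, the variables $e^{-Y_i/2}$ are independent exponentials with rates $V(D_i)$. Ties have probability zero. Their minimum is exponential with rate $V$ and is independent of which one attains it. Hence
$$\mathbb E\big[h(B)1\{T_n-c_n\le y,\ \widehat\theta\in D\}\big]\to\mathbb E\Big[h(B)\frac{V(D)}V\exp(-Ve^{-y/2})\Big]. \tag{B.2}$$
This is stable convergence with respect to $\sigma(B)$. It therefore holds jointly with any sequence that converges in probability to a function of $B$, in particular $X_n$. ∎

**Proof of Corollary 4.1.** Under (4.1), Lemma A.4 and the monotonicity of $\psi$ give, with probability tending to one,
$$\psi(e_t+u-n^{-1/5})\le\psi(\widehat e_t+u)\le\psi(e_t+u+n^{-1/5})\quad\text{for all }t,u.$$
Since $\psi$ is bounded, Assumption 3.2 and Chebyshev's inequality yield $\widehat a_1-a_1=O_P(n^{-1/5})$ and $\widehat a_2-a_2=O_P(n^{1/8-1/5})$. As $T_n=O_P(\log n)$, it follows that $\widehat T_n-T_n\to_P0$. Also $\widehat V\to_PV$ by Lemma A.6, so (B.2) completes the proof. ∎

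**Proof of Theorem 4.2.** Fix $\kappa\in(0,1/3)$. By Lemmas A.5 and A.6, $Z[N_\kappa]^2\le3k\kappa\log n$ with probability tending to one. So (B.1) remains true when $N_\kappa$ is removed from sets $D_i$ of positive area.

For $\theta\in\Theta\setminus N_\kappa$ we have $\sin\angle(\theta,\theta_0)\ge cn^{\kappa-1/2}$. Lemma A.2(3), (A.4) and Theorem 2.1(2) then give $\sup_{\theta\notin N_\kappa}\|P_\theta S\|=O_P(n^{-\kappa/2})$. Since $Z[\Theta]=O_P(\sqrt{\log n})$, Lemma A.4 yields
$$\sup_{\theta\notin N_\kappa}\big|T_n(\theta)-\|P_\theta\xi\|^2\big|\to_P0. \tag{B.3}$$

Inside $N_\kappa$ we have $\|P_\theta S\|\le\|S\|$, with equality at $\theta_0$. By (A.4), $a_2^2\|S\|^2/(a_1\log n)\to_P\lambda L_{\theta_0}$. The triangle inequality gives
$$\Big|\Big(\sup_{N_\kappa}T_n(\theta)/\log n\Big)^{1/2}-(\lambda L_{\theta_0})^{1/2}\Big|\le\sqrt{3k\kappa}+o_P(1). \tag{B.4}$$
In particular $T_n=O_P(\log n)$, so again $\widehat T_n-T_n\to_P0$.

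Up to events of vanishing probability there are now two cases.

- If $(\lambda L_{\theta_0})^{1/2}>\sqrt k+\sqrt{3k\kappa}$, then $\widehat\theta\in N_\kappa$ and the test rejects.
- If $(\lambda L_{\theta_0})^{1/2}<\sqrt k-\sqrt{3k\kappa}$, then $\widehat\theta\notin N_\kappa$. By (B.3), the limit (B.2) holds for every $h(B)$ that vanishes off this event.

The probability that neither case applies tends to zero with $\kappa$. Letting $\kappa\downarrow0$ here and in (B.4) proves parts 1 and 3. Part 2 follows because $N_\kappa$ increases with $\kappa$ and $\theta_\infty$ has no atoms. ∎

**Proof of Theorem 4.3.** Put $\lambda=\mathcal I\|\gamma_*\|^2$ and $W=\{\theta:\lambda L_\theta<k\}$, so that $\mathbb E\varpi(W^c)=\bar\Psi$. Let $\Lambda_\theta=d\mathbb P_\theta/d\mathbb P_0$. We claim that for each fixed Borel set $D$,
$$\mathbb E_0\Big|\int_{D\cap W}\Lambda_\theta\,d\varpi-\varpi(D\cap W)\Big|\to0. \tag{B.5}$$

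Condition on $B$ and the regressors, along a regular subsequence. Since $\mathbb E_0\Lambda_\theta=1$, it suffices to prove (B.5) with $W_\epsilon=\{\theta:\lambda L_\theta\le k-4\epsilon\}$ in place of $W$. Let $S(\theta)=G_\theta\gamma_n$.

Under $\mathbb P_\theta$, $\log\Lambda_\theta$ has mean $(\lambda L_\theta/2+o(1))\log n$. Its variance is $O(\|S(\theta)\|^2)=O(\log n)$, by Assumption 4.1 and the inequality $u\log^2u\le(u-1)^2$. Thus $\widetilde\Lambda_\theta=\Lambda_\theta1\{\Lambda_\theta\le n^{k/2-\epsilon}\}$ satisfies $\mathbb E_0\widetilde\Lambda_\theta\to1$ on $W_\epsilon$.

Choose $0<\kappa<\epsilon/k$. If $\theta,\theta'$ lie in the support of $\varpi$ and $\|\theta-\theta'\|>n^{\kappa-1/2}$, the Cauchy–Schwarz inequality and Lemma A.3 give
$$\mathbb E_0\widetilde\Lambda_\theta\widetilde\Lambda_{\theta'}\le\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le\exp\Big\{C\sum_t|S_t(\theta)S_t(\theta')|\Big\}=1+o(1)$$
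uniformly. The remaining pairs have $\varpi\otimes\varpi$-mass $O(n^{k\kappa-k/2})$ and satisfy $\mathbb E_0\widetilde\Lambda_\theta\widetilde\Lambda_{\theta'}\le n^{k/2-\epsilon}$. Hence the variance of $\int_{D\cap W_\epsilon}\widetilde\Lambda_\theta\,d\varpi$ tends to zero. The part removed by truncation has vanishing mean. Bounded convergence removes the conditioning and gives (B.5).

It follows that
$$\int\mathbb E_\theta\phi_n\,d\varpi\le\mathbb E_0[\phi_n\varpi(W)]+\bar\Psi+o(1),$$
which proves part 1. For part 2, approximate $\varpi(W)$ in $L^1$ by bounded continuous nonnegative functions of $B$ and use (A.2). This gives $\limsup_n\mathbb E_0[\phi_n\varpi(W)]\le\alpha(1-\bar\Psi)$.

For part 3, partition $\Theta$ into finitely many sets $D_i$ of diameter at most $\delta$. By (B.5), the average probability in question is at most
$$\bar\Psi+\sum_i\mathbb P_0\big(\operatorname{dist}(\widetilde\theta,D_i)\le\delta\big)\,\varpi(D_i)+o(1)\le\bar\Psi+C\delta^k+o(1).$$
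Let $\delta\downarrow0$.

Finally, let $\rho=-\log f$. Then $\int f_s\log(f_s/f)=\mathbb E[\rho(e_0+s)-\rho(e_0)]$, so $\mathcal I=a_2$. Expanding the identity $\mathbb Ee^{\rho(e_0)-\rho(e_0-s)}=1$ to second order gives $a_1=a_2$. Theorem 4.2 and bounded convergence now show that the bounds are attained. ∎

## Appendix C. Preliminaries

**(C1) Moments** (Burkholder, 1973). For martingale differences $Y_t$ and $q\ge2$, the $L^q$ norms of $\sum Y_t$ and $(\sum Y_t^2)^{1/2}$ are comparable, with constants depending only on $q$. Both are at most
$$C_q\Big(\big\|\big(\textstyle\sum\mathbb E(Y_t^2\mid\mathcal F_{t-1})\big)^{1/2}\big\|_{L^q}+\|\max_t|Y_t|\|_{L^q}\Big).$$
The supremum over space of scalar Brownian local time at time one has all moments (Barlow and Yor, 1982).

**(C2) Concentration** (Esseen, 1968). For a random vector $Y$ in $\mathbb R^j$,
$$\sup_y\mathbb P(\|Y-y\|\le1)\le C_j\int_{\|u\|\le1}|\mathbb Ee^{iu^\top Y}|\,du.$$

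**(C3) Strong approximation** (Einmahl, 1989). Partial sums of centred i.i.d. vectors with four moments can be coupled with a Brownian motion of the same covariance, with error $o(n^{1/4})$ almost surely.

**(C4) High-dimensional approximation** (Chernozhukov, Chetverikov and Kato, 2017: Proposition 2.1 with $q=8$, Remark 4.1 and Lemma A.1). Let $Y_1,\dots,Y_J$ be independent centred vectors in $\mathbb R^N$, with $J\ge4$ and $N\ge3$. Suppose that, for some $\varrho\ge J^{-1/2}$ and all indices,
$$\sum_j\mathbb EY_{ji}^2=1,\qquad\sum_j\mathbb E|Y_{ji}|^{2+l}\le\varrho^l\ \ (l=1,2),\qquad\mathbb E\max_i|Y_{ji}|^8\le\varrho^8.$$
Then the probabilities of any rectangle under $\sum_jY_j$ and under the centred Gaussian law of the same covariance differ by at most
$$C\{(\varrho^2\log^7(NJ))^{1/6}+(\varrho^2J^{1/4}\log^3(NJ))^{1/3}\}.$$
For centred Gaussian vectors with unit variances, changing each covariance by at most $\delta$ changes such a probability by at most $C\delta^{1/3}\log^{2/3}N$. Moving the faces of the rectangle by $\delta$ changes it by at most $C\delta\sqrt{\log N}$ (Nazarov's inequality).

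**(C5) Gaussian tails** (Piterbarg, 1996, Theorem 7.1). Let $Y$ be a centred Gaussian field on $\mathbb R^m$ with covariance $e^{-Q(y-y')/2}$, where $Q$ is a positive definite quadratic form. For a fixed rectangle $E$, as $u\to\infty$,
$$\mathbb P(\sup_EY>u)\sim|E|(\det Q)^{1/2}\,\mathsf t(u),\qquad \mathsf t(u)=(2\pi)^{-(m+1)/2}u^{m-1}e^{-u^2/2}.$$
By Slepian's inequality, raising the correlations of a centred Gaussian field with unit variance cannot raise its exceedance probabilities.

**(C6) Normal comparison** (Leadbetter et al., 1983, Section 4.2). Let $Y$ be centred Gaussian with unit variances and correlations $r_{ij}$. Split its coordinates into groups, and let $Y'$ have independent groups with the same marginal laws. If all $u_i\ge u>0$, then
$$|\mathbb P(Y_i\le u_i\ \forall i)-\mathbb P(Y_i'\le u_i\ \forall i)|\le\sum|r_{ij}|\exp\{-u^2/(1+r_{ij}^+)\},$$
where the sum is over pairs in different groups. To obtain this one-sided form, note that the interpolation argument there bounds each pair's contribution by the integral of the bivariate normal density at $(u_i,u_j)$ over correlations $r$ between $0$ and $r_{ij}$. That density is at most $(2\pi)^{-1}(1-r^2)^{-1/2}e^{-u^2/(1+r)}$.

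## Appendix D. Proofs of the lemmas

**Proof of Lemma A.1.** This is the John–Nirenberg argument. Let $\Sigma_s=\sum_{t\le s}Y_t$. The hypothesis extends to stopping times. Given a stopping time $\sigma$, let $\sigma'$ be the first later time with $|\Sigma_{\sigma'}-\Sigma_\sigma|>4K$. On $\{\sigma'\le n\}$ we have
$$4K<|\Sigma_n-\Sigma_\sigma|+|\Sigma_n-\Sigma_{\sigma'}|,$$
so $\mathbb P(\sigma'\le n\mid\mathcal F_\sigma)\le1/2$. Each such passage moves the sum by at most $5K$. Iterating gives $\mathbb P(\max_s|\Sigma_s|>5Kj)\le2^{-j}$. ∎

**Proof of Lemma A.2.** For $t>s\ge0$, $x_t$ is an $\mathcal F_s$-measurable vector plus the independent sum $\sum_{j=0}^{t-s-2}(A-\widetilde A_j)\eta_{t-1-j}$. Assumption 3.1 gives $|\varphi(u)|\le e^{-c\min(\|u\|^2,1)}$, and $A-\widetilde A_j$ tends to the nonsingular matrix $A$. Therefore
$$|\mathbb E(e^{iu^\top x_t}\mid\mathcal F_s)|\le Ce^{-c(t-s)\min(\|u\|^2,1)}. \tag{D.1}$$
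By (C2), uniformly in $\theta$, $R$ and $y$,
$$\mathbb P(|x_t^\top\theta-y|\le1\mid\mathcal F_s)\le\frac C{\sqrt{t-s}},\qquad\mathbb P(\|Rx_t-y\|\le1\mid\mathcal F_s)\le\frac C{t-s}. \tag{D.2}$$

Lemma A.1 with $K=CK(I)$, followed by a net argument, proves part 1.

For part 2, majorize the indicator by a Lipschitz function of compact support and apply Lemma A.1 with $K=C\log n$. A polynomial net handles $\|y\|\le n$. For $\|y\|>n$ the count is at most $n1\{\max_t\|x_t\|>n-1\}\prec1$.

For part 3, let $\phi=\angle(\theta,\theta')\in(0,\pi)$. The summand equals $\chi(Rx_t)$ for a suitable $R$, where $\chi(y)=w(y_1)w(y_1\cos\phi+y_2\sin\phi)$. On each unit square $\sup\chi\le C\inf\chi$, and $\int\chi=\pi^2/\sin\phi$. Summing over unit squares and using part 2 gives the claim. ∎

**Proof of Lemma A.3.** The first claim follows from Lemma A.2(3) and the Borel–Cantelli lemma.

Let $\chi=w$ or $\chi\in C_c^\infty(\mathbb R)$, and put $\bar\chi=\int\chi$. Let $\mathsf n_b$ be the $N(0,b^2)$ density, take $b=n^{2/5}$, and set $Y_t=(\chi-\bar\chi\,\mathsf n_b)(x_t^\top\theta)$. The Fourier transform of $\chi-\bar\chi\,\mathsf n_b$ has bounded $L^1$ norm and modulus at most $Cb|u|$. Fourier inversion and (D.1) give
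$$|\mathbb E(Y_t\mid\mathcal F_s)|\le Cb/(t-s).$$
By (D.2), $\sum_{t>s}\mathbb E(|Y_t|\mid\mathcal F_s)\le C\sqrt n$. Expanding the square and conditioning on the earlier index yields
$$\mathbb E\Big[\Big(\sum_{t>s}Y_t\Big)^2\,\Big|\,\mathcal F_s\Big]\le Cb\sqrt n\log n.$$
Lemma A.1 and a net argument now give $\sup_\theta\max_s|\sum_{t\le s}Y_t|\prec n^{9/20}$.

Put $\delta=b/\sqrt n=n^{-1/10}$. The Lipschitz constant of $\mathsf n_\delta$ is $O(n^{1/5})$. So by (A.2), uniformly in $(\theta,r)$,
$$n^{-1/2}\sum_{t\le nr}\mathsf n_b(x_t^\top\theta)=\int_0^r\mathsf n_\delta(\theta^\top B(s))\,ds+O_P(n^{-1/20}).$$
By Theorem 2.1(1), the integral tends uniformly to $L_\theta(r,0)$. Hence
$$\sup_{\theta,r}\Big|n^{-1/2}\sum_{t\le nr}\chi(x_t^\top\theta)-\bar\chi L_\theta(r,0)\Big|\to_P0. \tag{D.3}$$

Choose a subsequence along which, almost surely, $X_n\to B$ and (D.3) holds for $w$ and for a countable family of nonnegative $\chi\in C_c^\infty$ that determines vague convergence. Then (D.3) gives weak convergence of measures in the time variable. This proves (A.3) for products of such $\chi(u)$ with continuous functions of $x$. By approximation, (A.3) holds for kernels supported in $|u|\le M$. By (D.3) for $w$, the region $|u|>M$ contributes $O(w(M))$. Let $M\to\infty$. ∎

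**Proof of Lemma A.4.** Let $\epsilon=1/100$, and consider the region $\|\beta-\beta_0\|\le n^{\epsilon-1/2}$, $\|\gamma\|\le n^{\epsilon-1/4}$. The residual is $e_t-\delta_t$, where
$$\delta_t=z_t^\top(\beta-\beta_0)+\gamma^\top G(x_t^\top\theta)-S_t$$
is $\mathcal F_{t-1}$-measurable. By Lemma A.2(1), $\max_t|\delta_t|\prec n^{\epsilon-1/4}$ and $\sum_t\delta_t^2\prec n^{2\epsilon}$.

Put
$$R_t=\rho(e_t-\delta_t)-\rho(e_t)+\psi(e_t)\delta_t=\int_0^{\delta_t}[\psi(e_t)-\psi(e_t-u)]\,du.$$
Then $0\le R_t\le C|\delta_t|$, and Assumption 3.2 gives
$$\mathbb E(R_t\mid\mathcal F_{t-1})=\tfrac12a_2\delta_t^2+O(|\delta_t|^3),\qquad\mathbb E(R_t^2\mid\mathcal F_{t-1})\le C|\delta_t|^3.$$
By (C1) and a net argument, the supremum of $|\sum_t(R_t-a_2\delta_t^2/2)|$ over the region and over $\theta$ is $\prec n^{3\epsilon/2-1/8}$. In $\sum_t\delta_t^2$, the cross term between $z_t^\top(\beta-\beta_0)$ and the rest is $\prec n^{2\epsilon-1/4}$ uniformly, by Lemma A.2(1). Thus, uniformly,
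$$\mathcal L_n(\beta,\gamma,\theta)=q_n(\beta)-(\sqrt{a_1}\,\xi+a_2S)^\top G_\theta\gamma+\tfrac12a_2\|G_\theta\gamma\|^2+O_P(n^{-1/10}), \tag{D.4}$$
where $q_n$ is a quadratic with Hessian $a_2\sum_tz_tz_t^\top$ that does not involve $(\gamma,\theta)$.

Use the coordinates $(\sqrt n(\beta-\beta_0),n^{1/4}\gamma)$. The inverse Hessian of the quadratic in (D.4) is $O_P(1)$ uniformly in $\theta$, by Assumption 3.3, (A.4) and Theorem 2.1(2). Its linear coefficients are uniformly $\prec1$, by (C1) and Lemma A.2(1). Its minimizer is therefore $O_P(n^{\epsilon/2})$, and its values on the boundary of the region exceed its minimum by a diverging amount.

By convexity, as in Pollard (1991), the minimizers of $\mathcal L_n(\cdot,\cdot,\theta)$ lie in the region for all $\theta$, with probability tending to one. The same holds under the restriction $\gamma=0$, which gives the bound on the residuals. Subtracting the two minima in (D.4) proves the first assertion. ∎

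**Proof of Lemma A.5.** In this proof $\mathcal F_t$ is the natural filtration of $\zeta_t=(e_t,\eta_t)$. Replace each $D_{in}\times\mathbb S^{p-1}$ by an $n^{-10}$-net of polynomial size. This changes both suprema by $O_P(n^{-1})$. All bounds below are uniform over the nets.

*Step 1: blocks.* Divide $\{1,\dots,n\}$ into blocks $I_j=(s_j,r_j]$ of length $\ell_1=\lfloor n^{7/8}\rfloor$, separated by gaps of length $\ell_2=\lfloor n^{1/2}\rfloor$. The last piece may be shorter. There are $J\asymp n^{1/8}$ blocks.

Define $x_t^\circ$ by (A.1), keeping only the terms $j<\ell_2$ in $\widetilde\eta_t$ and leaving $\widetilde\eta_0$ unchanged. Then $\max_t\|x_t-x_t^\circ\|\prec n^{-1/4}$. Since $w(u+y)\le2(1+y^2)w(u)$, Lemma A.2(1) also holds for $x_t^\circ$.

Let $F_t^\circ(\tau)=g_\omega(\theta^\top x_t^\circ)$ on the blocks, and let it be zero on the gaps. The union $I$ of the gaps has $K(I)\le C(\ell_2^{1/2}+\ell_2\sqrt{J/\ell_1})\le Cn^{1/4}$. By Lemma A.2(1), the mean value theorem and (C1),
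$$\|F-F^\circ\|\prec n^{1/8},\qquad\xi^\top(F-F^\circ)\prec n^{1/8}. \tag{D.5}$$

Put $W_j(\tau)=\sum_{t\in I_j}\xi_tF_t^\circ(\tau)$. Applying (C1) within each block, and then in both directions to the martingale $\sum_jW_j$, gives
$$\max_j|W_j|\prec\ell_1^{1/4},\qquad\sum_jW_j^2\prec n^{1/2}. \tag{D.6}$$

Let $\mathcal G$ be generated by the block sums $\Sigma_j=\sum_{t\in I_j}\eta_t$ and by all $\zeta_t$ with $t\le0$ or $t$ in a gap. Given $\mathcal G$, the blocks are independent, and block $j$ has its conditional law given $\Sigma_j$. The variable $W_j$ is a function of block $j$ and of variables measurable for both $\mathcal G$ and $\mathcal F_{s_j}$. Hence the $W_j$ are independent given $\mathcal G$, and their conditional moments given $\mathcal G$ equal those given $(\mathcal F_{s_j},\Sigma_j)$.

*Step 2: conditional means.* For $t\in I_j$, the variables $\zeta_t,\dots,\zeta_{r_j}$ are exchangeable given $(\mathcal F_{t-1},\Sigma_j)$. Hence
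$$\mathbb E(\xi_t\mid\mathcal F_{t-1},\Sigma_j)=\mathbb E(\bar\xi_t\mid\mathcal F_{t-1},\Sigma_j),\qquad\bar\xi_t=\frac1{r_j-t+1}\sum_{i=t}^{r_j}\xi_i.$$
The same symmetry underlies the drift formula for bridges; see Jacod and Protter (1988). Since $F_t^\circ$ is $\mathcal F_{t-1}$-measurable,
$$\bar W_j:=\mathbb E(W_j\mid\mathcal G)=\mathbb E\Big(\sum_{t\in I_j}F_t^\circ\bar\xi_t\,\Big|\,\mathcal F_{s_j},\Sigma_j\Big).$$
Now $\bar\xi_t\prec(r_j-t+1)^{-1/2}$. On the range $2^i\le r_j-t+1<2^{i+1}$, Lemma A.2(1) gives $\sum|F_t^\circ|\prec2^{i/2}$. Summing over the $O(\log n)$ ranges yields
$$\bar W_j\prec1,\qquad\sum_j|\bar W_j|\prec n^{1/8}. \tag{D.7}$$

*Step 3: conditional covariances.* The variables
$$\Delta_j=\mathbb E[W_j(\tau)W_j(\tau')\mid\mathcal G]-\sum_{t\in I_j}F_t^\circ(\tau)F_t^\circ(\tau')$$
are $\mathcal F_{r_j}$-measurable and satisfy $\mathbb E(\Delta_j\mid\mathcal F_{s_j})=0$. By (D.6) and Lemma A.2(1), $\max_j|\Delta_j|\prec\ell_1^{1/2}$ and $\sum_j|\Delta_j|\prec n^{1/2}$. So (C1) gives $\sum_j\Delta_j\prec(\ell_1n)^{1/4}\le n^{15/32}$.

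Let $\Gamma$ be the covariance function of $\sum_jW_j$ given $\mathcal G$. With (D.5) and (D.7) we obtain
$$\Gamma(\tau,\tau')-F(\tau)^\top F(\tau')\prec n^{15/32}. \tag{D.8}$$

*Step 4: Gaussian approximation.* By (A.4) and Theorem 2.1(2), $\sqrt n/\min_\tau\|F(\tau)\|^2=O_P(1)$. Put $Y_j(\tau)=(W_j-\bar W_j)/\Gamma(\tau,\tau)^{1/2}$. By (D.5)–(D.8),
$$Z=\sum_jY_j+O_P(n^{-1/40}),$$
and the conditional correlations of $\sum_jY_j$ are within $O_P(n^{-1/40})$ of those of $Z^*$.

Since $\ell_1^{1/4}n^{-1/4}\le n^{-1/32}$, (D.6) and (D.7) show that the conditions of (C4) hold given $\mathcal G$ with $\varrho=n^{-1/40}$, with probability tending to one. Moreover $\varrho^2J^{1/4}=O(n^{1/32-1/20})$. Therefore
$$\sup_{\text{rectangles }E}\Big|\mathbb P\Big(\sum_jY_j\in E\,\Big|\,\mathcal G\Big)-\mathbb P^*(Z^*\in E)\Big|\to_P0. \tag{D.9}$$

Let $\widetilde B$ interpolate the points $(s_j/n,\ n^{-1/2}A\sum_{1\le i\le s_j}\eta_i)$ linearly and stay constant after the last one. It is $\mathcal G$-measurable and tends uniformly to $B$ in probability. For continuous $h\ge0$, multiply the difference in (D.9) by $h(\widetilde B)$, take expectations, and replace $h(\widetilde B)$ by $h(B)$. The errors of order $n^{-1/40}$ are absorbed by shifting the levels by $\pm n^{-1/50}$, which is negligible by Nazarov's inequality. The result for bounded measurable $h$ follows by linearity and $L^1$ approximation. ∎

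**Proof of Lemma A.6.** Fix a realization for which Theorem 2.1 and Lemma A.3 hold. Constants may depend on it. The correlation of $Z^*$ is $r(\tau,\tau')=U(\tau)^\top U(\tau')$.

*Step 1: local geometry.* A *box* is the image of a closed cube under a product of smooth charts for $\theta$ and $\omega$. We multiply the $\theta$-coordinates by $\sqrt n$. In these rescaled coordinates, a directional derivative of $F_t$ has the form
$$\dot g_\omega(x_t^\top\theta)\,\dot\theta^\top x_t/\sqrt n+g_{\dot\omega}(x_t^\top\theta),\qquad\dot\theta\perp\theta,\quad\dot\omega\perp\omega.$$
Second derivatives are bounded by $Cw(x_t^\top\theta)^2$.

Since $\int g_\omega\dot g_\omega=\int g_\omega g_{\dot\omega}=0$, (A.3) shows that $F^\top\partial F=o(\sqrt n)$ uniformly. It also shows that the second derivatives of $U$ are bounded in norm, and that the squared norm of the directional derivative of $U$ converges uniformly to
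$$Q_\tau(\dot\theta,\dot\omega)=\|\dot g_\omega\|_2^2\,\dot\theta^\top M_\theta\dot\theta+2(\mu_\theta^\top\dot\theta)(\dot\omega^\top H\omega)+\|\dot\omega\|^2.$$
The matrix $H$ is antisymmetric, so $H\omega\perp\omega$. Completing the square in $\dot\omega$ shows that $Q_\tau$ is positive definite and that, in orthonormal frames, its determinant is the one in (2.1). This proves part 1.

Let $\mathcal V$ be the measure with density $(\det Q_\tau)^{1/2}$. Then $\mathcal V(D\times\mathbb S^{p-1})=V(D)$.

*Step 2: separated points.* Restrict $\theta,\theta'$ to a compact subset of the open hemisphere, where $\sin\angle(\theta,\theta')\ge c\|\theta-\theta'\|$. By Lemma A.3, for each $\kappa>0$ and all large $n$,
$$|r(\tau,\tau')|\le n^{-\kappa/2}\quad\text{if }\|\theta-\theta'\|>n^{\kappa-1/2}. \tag{D.10}$$
We also claim that for each $\delta>0$ there is $c>0$ such that, for all large $n$,
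$$r(\tau,\tau')\le1-c\quad\text{if }\sqrt n\|\theta-\theta'\|+\|\omega-\omega'\|\ge\delta. \tag{D.11}$$
If not, there are convergent sequences $\tau_n,\tau_n'$ that satisfy the condition and have $r\to1$. After passing to a subsequence, one of two cases occurs.

In the first case, $\sqrt n(\theta_n'-\theta_n)\to a$ for some $a\perp\theta$. By (A.3),
$$r\to\iint g_\omega(u)g_{\omega'}(u+a^\top x)\,du\,\nu_\theta(dx).$$
This equals one only if $g_{\omega'}(\cdot+a^\top x)=g_\omega$ for $\nu_\theta$-almost all $x$. A nonzero $L^2$ function is not periodic, so $a^\top x$ is then $\nu_\theta$-almost surely constant. Theorem 2.1(3) forces $a=0$, and hence $\omega=\omega'$. This contradicts the condition in (D.11).

In the second case, $\sqrt n\|\theta_n'-\theta_n\|\to\infty$. Write $\theta_n'=\theta_n\cos\phi_n+b_n\sin\phi_n$, with unit vectors $b_n\perp\theta_n$ and $b_n\to b$. The function $g_{\omega_n'}(u\cos\phi_n+\sqrt n\sin\phi_n\,b_n^\top x)$ is bounded and tends to zero locally uniformly on $\{|b^\top x|\ge\epsilon\}$. Applying (A.3) with a continuous cutoff gives
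$$\limsup|r|\le C\nu_\theta(|b^\top x|\le2\epsilon).$$
By Theorem 2.1(3), the right side tends to zero with $\epsilon$. This proves (D.11).

*Step 3: cells.* Divide a box into cubes of side $\delta$ in the rescaled coordinates, called *cells*. For $y,y'$ in a cell with corner $\tau$, Step 1 gives
$$2(1-r)=\|U(y)-U(y')\|^2=(1+O(\delta)+o(1))\,Q_\tau(y-y').$$
So for small $\delta$ and large $n$, $r$ lies between the two covariances $\exp\{-(1\pm C\delta)Q_\tau(y-y')/2\}$. At the cost of a larger $C$, the forms $Q_\tau$ can be taken from a finite set. By (C5), for rectangles $E$ of fixed shape in a cell and levels $u_n\to\infty$,
$$\mathbb P^*(\sup_EZ^*>u_n)=(1+O(\delta)+o(1))\,|E|(\det Q_\tau)^{1/2}\,\mathsf t(u_n), \tag{D.12}$$
uniformly over cells.

The set $N_\kappa\times\mathbb S^{p-1}$ is covered by $O(n^{k\kappa})$ cells. Taking $u_n^2=3k\kappa\log n$ in (D.12) proves part 3.

If $u_n^2=c_n+y+o(1)$, then $\mathsf t(u_n)\sim n^{-k/2}e^{-y/2}$. The sum of (D.12) over the cells of a box is then a Riemann sum, equal to
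$$(1+O(\delta)+o(1))\,\mathcal V(\text{box})\,e^{-y/2}. \tag{D.13}$$

*Step 4: independence.* Fix $\epsilon>0$. Inside each $D_i\times\mathbb S^{p-1}$, choose finitely many disjoint boxes that avoid the equator $\{\theta_1=0\}$ and leave uncovered a set of $\mathcal V$-measure less than $\epsilon$. That set can be covered by further boxes of total measure less than $2\epsilon$. By (D.13), its exceedance probability is $O(\epsilon)$.

In the chosen boxes, discard incomplete cells and shrink the others about their centres by the factor $1-\delta$. By (D.12), the discarded parts have total exceedance probability $O(\delta)$. Points in different shrunken cells satisfy (D.11) for some $c\in(0,1)$.

The derivatives of $Z^*$ have bounded variances and Lipschitz constants at most $C\|\xi^*\|$. A union bound over a fine net gives $\sup\|\partial Z^*\|\le C\sqrt{\log n}$ with probability at least $1-n^{-k}$. We may therefore replace each cell by a grid of mesh $(\log n)^{-2}$. This changes the maxima by $O((\log n)^{-3/2})$, which amounts to changing $u_n^2$ by $o(1)$.

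Apply (C6) with the cells as groups. Up to powers of $\log n$ there are $n^{k/2}$ grid points, and $e^{-u_n^2/2}\le Cn^{-k/2}$. Again up to powers of $\log n$:

- By (D.11), pairs with $\|\theta-\theta'\|\le n^{\kappa-1/2}$ contribute at most $n^{k/2+k\kappa-k/(2-c)}$.
- By (D.10), the other pairs contribute at most $n^{k}n^{-\kappa/2}n^{-k}$.

Both contributions vanish when $\kappa$ is small. The cells may thus be treated as independent. Their individual exceedance probabilities tend to zero uniformly, and the sums of these probabilities are given by (D.13). Letting $n\to\infty$, then $\delta\downarrow0$, and then $\epsilon\downarrow0$ proves part 2. ∎
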